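# Efficient social learning via actions in bandit environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents face the same good-news bandit. They see each other's actions but not each other's payoffs, and they cannot communicate. I show that, as periods become short, the first-best payoff is attained in equilibrium for every common prior. The equilibria use public randomization, and agents always read a safe action as proof that no success has occurred, on or off the path. The result covers priors so low that nobody explores in any equilibrium with public payoffs. At those priors there is also no cascade equilibrium, and exploration is sustained by a short final phase in which an agent who has only failed sometimes imitates one who has succeeded.

## 1 Introduction

A firm testing a new technology can usually see whether another firm is still testing it, but not what the tests have shown. This looks like a double handicap. Each firm would like the other to pay for the tests, and what is learned spreads only through inference from actions.

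Narayanan (2022) studies this environment through *cascade equilibria*, in which an unsuccessful agent stops at a predetermined date. He notes that the existing efficiency results require communication. He also asks whether cascades have welfare properties like those that Hörner, Klein and Rady (2022) establish with public payoffs.

I determine the best equilibrium payoff for two agents who act frequently. For every common prior, it converges to the payoff of a planner who sees all outcomes. Cascades cannot deliver this in general: under the belief restriction used here, they do not exist at priors below the single-agent cutoff.

Most of the construction is simple. Both agents explore, and an agent who skips a draw has to make it up alone. With public payoffs, such an arrangement unravels from its last draw, because nothing rewards that draw.

Private payoffs can supply the reward. Near the efficient cutoff, an unsuccessful agent sometimes carries on as if she had succeeded. Her partner benefits from the extra draws, and the probability that she takes them can depend on whether he did his share. The difficulty is to make two different probabilities credible when beliefs cannot be used as threats. I obtain a first difference in payoffs from a war of attrition over who admits failure first, and then amplify it.

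**Background and related literature**: Bolton and Harris (1999) and Keller, Rady and Cripps (2005) study free-riding with public payoffs. With conclusive news and discrete time, Heidhues, Rady and Strack (2015) show that exploration then stops at the single-agent cutoff. Hörner, Klein and Rady (2022) characterize the best payoff in the frequent-action limit, also with public randomization. They obtain efficiency for many payoff processes, but not for conclusive news.

With private payoffs, Rosenberg, Solan and Vieille (2007) treat irreversible stopping, and Brânzei and Peres (2021) study exploration and long-run agreement. Heidhues, Rady and Strack (2015) implement the optimal symmetric profile exactly, using cheap talk and sufficiently optimistic priors.

The closest paper is Renault, Solan and Vieille (2025), in which two agents alternate moves and cannot communicate. They observe that exploration can be enforced by treating a safe action as evidence of success, and they exclude this by requiring *reasonable* beliefs. I adopt their restriction. They also identify the encouragement effect of concealing failure, and use it to bound the number of experiments in pure equilibria, which need not exist. My result constructs mixed equilibria with asymptotically efficient payoffs at every prior.

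The proofs use the recursive method of Abreu, Pearce and Stacchetti (1990), fixed points over continuation payoffs as in Simon and Zame (1990), and a stick-and-carrot punishment as in Abreu (1986). The final reward plays a role like that of the completion benefit in Marx and Matthews (2000).

## 2 Model

Agent 1 (he) and agent 2 (she) simultaneously choose a risky action $r$ or a safe action $s$ at dates $t=0,1,\dots$. The state is $\theta\in\{0,1\}$, with common prior $p$ on $\theta=1$. The safe action pays $0$. In state 1, the risky action yields a *success* with probability $\pi$, independently across draws, and has mean payoff $E_1>0$. Every other draw pays $-E_0<0$.

Payoffs are discounted by $\delta$ and normalized by $1-\delta$. Actions are public, payoffs are private, and there are no messages. Each period begins with a public lottery that is independent of everything else. Write
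$$\Delta=1-\delta,\qquad q=1-\pi,\qquad \mu=\delta\pi/\Delta .$$
I let $\Delta\to0$, with $E_0,E_1$ fixed and $\mu$ in a fixed compact subset of $(0,\infty)$. This includes the usual discretization of the exponential bandit.

I represent a belief $p$ by its *odds* $pE_1/((1-p)E_0)$, and write $\omega$ for the prior odds. A single agent explores above odds $1/(1+\mu)$. The planner's cutoff is asymptotically $1/(1+2\mu)$. Call the corresponding beliefs $p^a$ and $p^e$.

A successful agent plays $r$ forever. A strategy for agent $j$ is therefore given by the probability $\sigma_j$ of playing $r$ after each public history, if unsuccessful so far. Let $1/y_j$ be the probability that $j$ has had no success, given $\theta=1$ and the public history. Initially $y_j=1$, and it is updated to
$$y_j'=1\ \text{ after } s,\qquad y_j'=\frac1q\Big(1+\frac{y_j-1}{\sigma_j}\Big)\ \text{ after } r, \tag{1}$$
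where $0/0=0$ and $a/0=\infty$ for $a>0$.

**Definition 1.** An *equilibrium* is a strategy profile that is sequentially rational at every history under the beliefs (1).

These beliefs follow Bayes' rule wherever it applies. They are the limits of beliefs under trembles by unsuccessful agents, so the strategies leave no freedom in choosing them.

After $k$ draws in total, the *pooled odds* are $x=\omega q^k$. An unsuccessful agent $i$ has odds $z_i=xy_j$, where $j\ne i$. An agent with $z_i=\infty$ is certain that the state is good and plays $r$. Define
$$x^e=\frac1{1+\mu(1+q)},\qquad c=\mu x^e,\qquad w_i=\frac{z_i-x}{c},$$
$$b=\frac{\mu x}{c},\qquad \kappa=\frac{1-x-\mu x}{c},\qquad \nu=\frac{\pi x}{c},\qquad \eta=qb-\kappa=\frac{x/x^e-1}{c}.$$
I call $(x,w_1,w_2)$ a *position*. If $j$ plays $s$, then $w_i'=0$. If $j$ plays $r$, then $w_i'=q^{a}(w_i/\sigma_j+\nu)$, where $a\in\{0,1\}$ indicates whether $i$ played $r$.

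Take an unsuccessful agent $i$ with $z_i<\infty$. Divide the agent's unnormalized continuation payoff by $E_0$ times the probability that the agent assigns to $\theta=0$. The result is
$$\frac{z_i}{\Delta}-\mathbb E^0\sum_t\delta^t\big[a_t+(1-a_t)z_{i,t}\big],$$
where $\mathbb E^0$ is expectation in state 0. Indeed, playing $r$ costs 1 in state 0. Playing $s$ forgoes the state-1 payoff, whose weight is $z_{i,t}$ times the state-0 probability of the history. At histories that are impossible in state 0, the agent is certain and plays $r$.

Now subtract the constant $(z_i-x)/\Delta$ and divide by $c$. Call the result the *surplus* $S_i$. Since $x=\mathbb E^0\sum_t\delta^t(x_t-\delta x_{t+1})$, the surplus is the expected discounted sum, under $\mathbb E^0$, of these flows:

| | $j$ plays $r$ | $j$ plays $s$ |
|---|---|---|
| $i$ plays $r$ | $\eta$ | $-\kappa$ |
| $i$ plays $s$ | $b-w_i$ | $-w_i$ |

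I define $S_i$ by the same sum when $w_i=\infty$. Playing safe forever is always possible, so in equilibrium $S_i\ge0$ whenever $w_i=0$.

Let $\mathcal E(x,w_1,w_2)$ be the set of equilibrium surplus pairs.

**Lemma 1.** *For each $x$, the correspondence $\mathcal E$ is bounded, has nonempty convex values, and has closed graph in $(y_1,y_2)\in(\{1\}\cup[1/q,\infty])^2$.*

*Proof.* Let $C$ bound $|\eta|,|\kappa|,b$ at odds up to $x$, and let $F_0\equiv[-C/\Delta,C/\Delta]^2$. Given $F_k$, consider a mixed action $\sigma$ and four continuation vectors, each in $F_k$ at the position determined by (1). Require $\sigma$ to be a Nash equilibrium given those vectors. Let $F_{k+1}$ be the convex hull of the resulting surpluses.

The map (1) is continuous on the stated domain. The payoff of each action is continuous, with value $-\infty$ for $s$ when $w_i=\infty$. Kakutani's theorem, applied jointly to $\sigma$ and the continuation vectors, shows inductively that $F_{k+1}$ is nonempty. It also has closed graph and is contained in $F_k$.

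The intersection of the $F_k$ contains all equilibrium surpluses. By compactness and Carathéodory's theorem, each of its points is generated by a finite lottery over one-period equilibria with continuations in the intersection. The one-shot deviation principle then shows that it equals $\mathcal E$. ∎

So I may specify play on some set of histories and continue with any point of $\mathcal E$ upon leaving that set.

One kind of deviation needs a name. If $y_i>1$ and agent $i$ plays $r$ when $\sigma_i=0$, I say that $i$ *bluffs*. The other agent becomes certain and plays $r$ until $i$ first plays $s$, or *stops*. Once a continuation is fixed for each stopping date, optimal stopping by $i$ gives an equilibrium after the bluff.

## 3 Equilibrium exploration

Let $W^*(p)$ be the highest average payoff available to a planner who observes all outcomes.

**Theorem 1.** *Fix $\bar p<1$. There is a constant $C$ such that, for all sufficiently small $\Delta$ and every $p\le\bar p$, some equilibrium gives each agent at least $W^*(p)-C\Delta^{3/4}$.*

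For $p>\bar p$, always playing $r$ guarantees a payoff within $(1-\bar p)E_0$ of $W^*(p)$. The gap between the best equilibrium and the first best therefore vanishes uniformly over all priors.

Sections 3.1–3.3 construct continuation play near the efficient cutoff. Section 3.4 proves the theorem.

### 3.1 Bounds that hold in every equilibrium

Define the benchmark $V$ and agent $i$'s *loss* by
$$V(x)=\sum_{t\ge0}\delta^t\,\eta(q^{2t}x)^+,\qquad \ell_i=V(x)-S_i .$$
When $x-x^e$ is bounded and exceeds a large multiple of $\Delta$, the value $V(x)$ has order $(x-x^e)^2/\Delta$. Fix
$$v=\min\{\tfrac1{100},\tfrac1{10}\inf\mu\},\quad \varepsilon=\tfrac v{100},\quad g=1.3v,\quad G=1.4v,\quad \rho=\Delta^{3/8},\quad u=\Delta^{1/3}.$$
Define $\bar x$ by $V(\bar x)=\Delta^{-1/4}$, so that $\bar x-x^e$ has order $\rho$. The *window* is the interval $[x^e-\rho,\bar x]$.

All statements below concern small $\Delta$. Error terms are uniform over positions, once a bound is fixed on any $w_i$ that is assumed bounded. Every statement also holds with the agents exchanged.

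In the window, $b$ and $\kappa$ equal $1+O(\rho)$, while $\eta$ and $V(x)-\delta V(qx)$ are $O(\rho)$. Crossing the window takes $O(\rho/\Delta)$ draws. Discounting over that many periods is $1-O(\rho)$, and a bounded $w_i$ moves by $O(\rho)$ in total while $j$ plays $r$ with probability one. Also $\rho=o(u)$ and $uV=o(1)$. Losses accumulate as follows:
$$(r,r)\text{ at }x\ge x^e\text{ adds }(0,0),\qquad (s,r)\text{ adds }(w_1-1,\ 1)+O(\rho). \tag{2}$$

Let $x_0=x^e-O(\Delta)$ solve $\eta+\nu=0$.

**Lemma 2.** *The following hold in every equilibrium.*

*(a) If $x\le x_0$, $w_2=0$ and $w_1<\infty$, then agent 2 plays $s$, agent 1 plays $s$ if $w_1<\kappa$, and $S_1=-\min\{w_1,\kappa\}$.*

*(b) In the window, $S_i\ge-w_i-\min\{w_i,1\}-O(\rho)$.*

*(c) If $w_1,w_2<\infty$, then $S_1+S_2\le2V(x)+O(\Delta+(x-x^e)^+)$. The planner's total surplus obeys the same bound. In the window, with $w_1,w_2$ bounded,*
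$$S_1+S_2\le 2V(x)-\min\{w_1,w_2\}+o(1).$$

*Proof.* (a) If $x<\Delta$, any agent with odds at most $x$ strictly prefers $s$. For larger $x\le x_0$, assume (a) at odds up to $qx$.

At those lower odds $S_2\le b$ whenever $w_2<\infty$. This is because her flows before her first $s$ are negative, that $s$ yields at most $b$, and her continuation is then nonpositive by (a).

Now consider $(x,w_1,0)$. Against $r$, she gets $b-\delta\nu$ from $s$ and at most $\eta+b\le b-\nu$ from $r$. Against $s$, she gets at least $0$ from $s$ and at most $-\kappa+qb=\eta<0$ from $r$. So she plays $s$.

In both cases it follows that $\mathcal E(x,0,0)=\{0\}$. Agent 1 therefore gets $-w_1$ from $s$. He gets $-\kappa$ from $r$, since both agents play $s$ at $(qx,0,\nu)$.

(b) For $x\le x_0$ in the window, part (a) shows that $s$ yields at least $-w_1-O(\rho)$. For $x>x_0$, put $K=\kappa(x_0)$. Then $\kappa\le K$, $b\ge K-O(\Delta)$ and $\eta\ge-O(\Delta)$.

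Suppose that $S_1\ge-w_1-\min\{w_1,K\}-e$ at odds $qx$ and $q^2x$, with $e\ge0$. If agent 2 plays $s$, his continuation is nonnegative. If she plays $r$, then $\sigma_2w_1'\le w_1+O(\Delta)$. Up to an error $e+O(\Delta)$, his two actions thus yield at least
$$s:\ \ \sigma_2K-w_1-(w_1+\sigma_2K)=-2w_1,$$
$$r:\ \ -(1-\sigma_2)K-(w_1+\sigma_2K)=-w_1-K.$$
Induction over $O(\rho/\Delta)$ levels gives (b).

(c) Number the future draws $k=0,1,\dots$. Draw $k$ occurs no earlier than date $\lfloor k/2\rfloor$ and contributes at most $\eta(q^kx)+O(\Delta)$ to the total flow. All remaining terms have the form $-w_i$. Summing the positive contributions gives the first bound. The planner has the same flows with $w_i=0$.

For the second bound, let $\tau$ be the first date at which someone plays $s$. That date includes a discounted term of at most $-(\delta q)^\tau\min\{w_1,w_2\}$, which suffices if $\tau\le\Delta^{-3/4}$. Otherwise the earlier periods of $(r,r)$ contribute a negative amount of order at least $\Delta^{-1/2}$. ∎

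### 3.2 Punishments near the efficient cutoff

Call agent $i$ *eager* if $w_i\ge b(1+u)$, or equivalently $y_j\ge1+\mu(1+u)$. This persists while $j$ plays $r$.

Call agent $i$ *sober* if $z_i\le\bar x$. In the window this implies $w_i=O(\rho)$. It persists when $j$ plays $s$, plays $r$ with probability one, or plays $r$ from $y_j=1$.

Call odds $x\le\bar x$ *quiet* if $0\in\mathcal E(x,0,0)$ and every position $(x,w,0)$ with agent 1 sober has an equilibrium with
$$S_2=0,\qquad |S_1|\le200\,w\,(1+V(x)).$$
Fix one such *quiet equilibrium* at each position. Unless stated otherwise, in Sections 3.2 and 3.3 the profile $(s,s)$ is followed by the zero equilibrium. When a sober agent stops alone and remains sober, the quiet equilibrium follows.

**Lemma 3.** *All odds with $V(x)\le1/10$ are quiet.*

*Proof.* Lemma 2(a) covers $x\le x_0$. Otherwise, at $(x,0,0)$ all continuation surpluses lie in $[-o(1),0.2+o(1)]$ by Lemma 2. Playing $r$ costs $1+o(1)$ in current flow, so both agents play $s$ and get zero.

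At $(x,w,0)$ with $0<w=O(\rho)$, suppose that $\sigma_2\ge100w$. Then all continuation surpluses lie in $[-0.02-o(1),0.22+o(1)]$. So agent 2 strictly prefers $s$, a contradiction.

Hence $\sigma_2<100w$. Agent 1 gets at most $-0.8+o(1)$ from $r$, so he plays $s$ by Lemma 2(b). Since agent 2 plays $s$ with positive probability, $S_2=0$. Finally $S_1=\sigma_2(b+\delta S_1')-w$, where $S_1'$ is his continuation after $(s,r)$, and Lemma 2 gives $|S_1|\le200w$. ∎

Lemmas 4–7 are proved by induction on $x$. At odds $x$, I assume that all odds up to $qx$ are quiet. Then $0\in\mathcal E(x,0,0)$, because a lone draw can be held to $-\kappa$. Lemma 7 closes the induction. The constant 200 stays fixed, so errors do not accumulate.

**Lemma 4.** *In the window, let agent 1 be eager and agent 2 sober. There is an equilibrium $A$ with $\ell=(1,-1)+O(\rho)$. Its surpluses do not depend on $w_1$, which may be infinite.*

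*Proof.* Agent 1 plays $r$ until agent 2 stops, and she stops at her earliest optimal date $t$. A bluff leaves her with the same stopping problem, so she has no profitable deviation.

Below $x_0$, Lemma 2(a) shows that her stopping payoff changes by $O(\Delta)$ per period. She therefore stops once $\eta<-C\Delta$, for a suitable constant $C$. Up to that point, stopping at $t$ gives her the loss
$$\delta^t\big[V(x_t)-1+O(\rho(1+V(x_t)))\big]+O(\Delta).$$
Comparison with the first date at which $V=0$ shows that $V(x_t)=O(\rho)$ at the optimum. Agent 1 gets $-\kappa$ at that date and zero afterwards. This gives the stated losses.

If agent 1 plays $s$ earlier, restart $A$ at the lower odds. By (2), his loss is then at least $1+u-O(\rho)$, so the deviation is unprofitable. At date $t$, playing $s$ gives him $-w_1<-\kappa$. ∎

The next lemma is the source of all later incentives. It shows that the pessimistic agent can also outwait the optimistic one.

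**Lemma 5.** *Suppose that $V(x)\in[v/2,2v]$, agent 1 is eager with $w_1$ bounded, and agent 2 is sober with $w_2>0$. There is an equilibrium $B$ with $\ell=(w_1,0)+o(1)$.*

*Proof.* Consider the path on which both play $r$. Let $V_t=V(q^{2t}x)$, and let $T$ be the first date with $q^{2T}x\le x^e-\Delta^{2/3}$. Then $T=O(\Delta^{-1/2})$, and the negative flows $\eta$ up to $T$ sum to $o(1)$.

Prescribe $(s,r)$ at $T$. At any date, continue with $A$ after $(s,r)$ and with zero after $(s,s)$. After $(r,s)$ at date $t$, continue with a point $f(t)$ of $\mathcal E$, to be determined.

*Step 1: a fixed point.* Let $R_t$ be agent 2's surplus from playing $r$ until agent 1 stops. Whatever his stopping probabilities, Lemma 4 gives $R_t=V_t+o(1)$. Her surplus from stopping at $t$ is
$$C_t=\sigma_1(t)\big(b+\delta f_2(t)\big)-w_2(t)\in[-\infty,\infty).$$
Agent 1's surpluses from $s$ and from $r$ are
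$$P_t=\sigma_2(t)(b+\delta S_1^A)-w_1(t)=\sigma_2(t)V_t-w_1(t)+o(1),$$
$$Q_t=\sigma_2(t)(\eta+\delta I_{t+1})+(1-\sigma_2(t))(-\kappa+\delta f_1(t)),$$
where $I_t=\max\{P_t,Q_t\}$ for $t<T$, and $I_T=P_T$.

Let $m_t=\prod_{k<t}\sigma_2(k)$ and $\underline\sigma(t)=\min\{1,1/(2m_t)\}$. For each $t<T$, require that:

- $\sigma_1(t)$ is optimal given $P_t$ and $Q_t$;
- $\sigma_2(t)$ maximizes $\sigma(R_t-C_t)$ over $\sigma\in[\underline\sigma(t),1]$, and equals 1 if $C_t=-\infty$;
- $f(t)$ lies in $\mathcal E$ at the position following $(r,s)$.

Since $w_2>0$ initially, all positions depend continuously on $(\sigma_1,\sigma_2)\in[0,1]^T\times[1/2,1]^T$. Lemma 1 and Kakutani's theorem give a solution. At this solution $m_t\ge1/2$, so $w_1(t)$ stays bounded.

Let $t^*$ be the first date before $T$ with $R_t<C_t$, and put $t^*=T$ if there is none. If $t^*<T$, then $m_{t^*+1}=1/2$ and $\sigma_2=1$ from then on. I will rule this out.

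*Step 2: agent 1 loses when agent 2 stops first.* By Lemma 2(b), $C_t\ge\sigma_1(t)-3w_2(t)-o(1)$. So for $t<t^*$,
$$\sigma_1(t)\le3w_2(t)+2v+o(1).$$
Before $t^*$, therefore, $w_2$ at least doubles in each period until it exceeds $1/10$. This takes $O(\log(1/\Delta))$ periods, during which $V_t\ge v/2-o(1)$. Afterwards $w_2\ge1/11$, since $q^T=1-o(1)$. Thus
$$w_2(t)+V_t\ge v/3\qquad\text{for all }t\le t^*. \tag{3}$$

Suppose that $\sigma_2(t)<1$. Then $t\le t^*$ and $C_t\ge R_t$, so (3) gives
$$\sigma_1(t)(b+\delta f_2(t))\ge w_2(t)+V_t-o(1)\ge w_2(t)/2.$$
In particular $\sigma_1(t)>0$ and $w_2(t)<\infty$. With $w'=w_2(t)/\sigma_1(t)$, we have both $f_2(t)\ge w'/2-1-o(1)$ and, by Lemma 2(b), $f_2(t)\ge-2w'-o(1)$. Hence $f_2(t)\ge-4/5-o(1)$. Lemma 2(c) now gives $f_1(t)\le4/5+4v+o(1)$, and so
$$-\kappa+\delta f_1(t)\le-1/7\qquad\text{whenever }\sigma_2(t)<1. \tag{4}$$

*Step 3: the constraint does not bind.* Let $\tau\le T$ be the first date with $\sigma_1(\tau)=0$. After $\tau$ we have $w_2=\infty$, so Step 2 gives $\sigma_2(t)=1$ for all $t\ge\tau$.

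It is optimal for agent 1 to play $r$ until $\tau$. Use (4) and $m_\tau w_1(\tau)\ge q^\tau w_1(0)$ to get
$$I_0\le V_0-w_1(0)-(1-m_\tau)/7+o(1).$$
On the other hand,
$$I_0\ge P_0\ge V_0-w_1(0)-2v(1-m_\tau)-o(1).$$
As $2v<1/7$, it follows that $m_T=m_\tau=1-o(1)$ and $I_0=V_0-w_1(0)+o(1)$. Hence $t^*=T$.

So $R_t\ge C_t$ before $T$, with equality whenever agent 2 mixes. At $T$, (3) gives $R_T>C_T=-w_2(T)$. Her strategy is therefore optimal, and her surplus is $R_0=V_0+o(1)$.

Agent 1 is optimizing before $T$ by construction. If he bluffs at $T$, his stopping payoff changes by $O(\Delta)$ per period, by Lemma 2(a). Each period costs him an amount of order at least $\Delta^{2/3}$, so the bluff is unprofitable. ∎

Equilibria $A$ and $B$ can be combined to make agent 2 willing to randomize. Let $V=V(x)\in[0.9v,1.2v]$, let $w_1$ be bounded, and let agent 2 be sober. In a *jump period*, agent 1 plays $r$ and agent 2 plays $r$ with probability $\sigma\in[1/4,1)$, chosen so that her playing $r$ leaves him eager.

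After $(r,r)$, play $B$ with probability $\alpha$ and $A$ otherwise. Agent 2 gets $1+o(1)$ from $s$ and $V+1-\alpha+o(1)$ from $r$. So some $\alpha=V+o(1)$ makes her exactly indifferent. Agent 1's loss is $(1-\sigma)(1+V)+\sigma(1-\alpha)+\alpha w_1+o(1)$, and therefore
$$\ell=\big(1+V(1+w_1-2\sigma),\ V-1\big)+o(1). \tag{5}$$

Suppose that $(s,r)$ is followed by an equilibrium with $\ell_1=1+h+o(1)$. Then his loss from deviating is $w_1+(1-\sigma)V+\sigma h+o(1)$. The jump period is thus an equilibrium provided that
$$w_1-1+\sigma h-V(w_1-\sigma)\quad\text{is bounded below by a positive constant.} \tag{6}$$

**Lemma 6.** *In the window, suppose that $V(x)\ge v$, agent 1 is eager with $w_1$ bounded, and agent 2 is sober. There is an equilibrium $H$ with*
$$\ell_1=1+G+O(\rho),\qquad \ell_2=-1+\frac{G}{w_1+1/2}+o(1).$$

*Proof.* First let $V=v+o(1)$, and use a jump period with $\sigma=1/4$. By (5), it gives $\ell_1=1+v(w_1+1/2)+o(1)$. If $w_1\ge2$, condition (6) holds with continuation $A$, for which $h=0$. For any other eager $w_1$, the position after $(s,r)$ has $w_1'=4w_1+o(1)\ge2$. The previous case then supplies $h=v(4w_1+1/2)$, and (6) holds again.

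In general, both agents play $r$ until the last date with $V\ge v$. At that date they hold a lottery between this jump period and $A$, chosen to give $\ell_1=1+G$ exactly. This is possible because $G<1.5v$, and it yields the stated losses.

If agent 2 stops earlier, her loss is at least $v-1-o(1)$. This exceeds her equilibrium loss, since $2G/3<v$. If agent 1 plays $s$ earlier, restart $H$. The new position still has $V\ge v$, and $z_1$ has not risen. The deviation costs him at least $u-O(\rho)>0$. ∎

For real $k\ge0$, *$k$ periods of $(s,r)$* means $\lfloor k\rfloor$ such periods, followed by a lottery that adds one more with probability $k-\lfloor k\rfloor$. When $k=O(\Delta^{-1/4})$, these periods change $V$ by $o(1)$ and $w_1$ by $O(\Delta^{3/4})$.

**Lemma 7.** *Let $(x,w,0)$ be in the window, with $V=V(x)\ge1.05v$, $w>0$, and agent 1 not eager. For each $h\in\{0,g\}$, there is an equilibrium with*
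$$S_2=0,\qquad S_1=w\,(V-1-h+o(1)).$$
*Consequently all odds $x\le\bar x$ are quiet.*

*Proof.* Agent 1 plays $s$, and agent 2 plays $r$ with probability $\sigma=w/(b(1+u))<1$. After $(s,r)$, he is eager with $w_1=1+O(u)$. At such positions, a lottery $A_h$ between $A$ and $H$ has losses $(1+h,\,-1+2h/3)+o(1)$.

Immediate play of $A_h$ gives agent 2 the surplus $V+1-2h/3+o(1)$, which exceeds 1 by a fixed margin. Preceding it by $V+1/2-2h/3$ periods of $(s,r)$ gives her $1/2+o(1)$. A lottery between these two plans gives her exactly $\kappa/\delta$. She is then indifferent in the first period, with surplus zero. During the later periods of $(s,r)$ her surplus is positive, whereas stopping gives her zero.

Those periods cost agent 1 only $O(u(V+1))=o(1)$ in total, so his loss stays at $1+h+o(1)$. Follow any deviation to $(r,r)$ by $H$, which is worse for him because $G>h$.

In the first period, $s$ gives him $\sigma b-w+\sigma(V-1-h+o(1))$, which is the stated surplus. Playing $r$ gives him $-(1-\sigma)+\sigma(V-1-G)+o(1)$. This is smaller by $(1-\sigma)+\sigma(G-h)-o(1)>0$.

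The surpluses obtained satisfy the bound that defines quietness. Together with Lemma 3, this closes the induction. ∎

Two consequences will be used repeatedly, for bounded $w_i$.

First, suppose that both agents are to play $r$ in the window, with $V\ge1.1v$. By Lemmas 6 and 7, the surplus from deviating to $s$ can be held to at most
$$1-w_i+\min\{w_i,1\}(V-1-g)+o(1). \tag{7}$$

Second, an agent who stops alone at odds $x\le\bar x$ can be held to $V(x)+O(1)$. This follows from (7), or from Lemma 2 when $V<1.1v$. Hence
$$\text{a bluff at odds }x\le\bar x\text{ can be held to }V(x)+O(1). \tag{8}$$

### 3.3 Rewards near the efficient cutoff

I now show that exploration can be sustained even when agent 1 is far from eager. His reward is a spell of free-riding.

**Lemma 8.** *Take a window position with $w_1\le1-\varepsilon/2$ and $w_2<\infty$. Suppose that every window position with $V(x')=V(x)+o(1)$, $w_1'=w_1+O(\rho)$ and agent 2 sober has an equilibrium with $\ell_1=\lambda_1+o(1)$ and $\ell_2\le\lambda_2+o(1)$. Let $k=O(\Delta^{-1/4})$ satisfy*
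$$1\le k\le V(x)-\lambda_2-\tfrac12,\qquad k(1-w_1)-\lambda_1\to\infty .$$
*Then $k$ periods of $(s,r)$, followed by that equilibrium, is an equilibrium. These periods add $(-k(1-w_1),\,k)+o(1)$ to the losses.*

*Proof.* The losses follow from (2). Agent 2's surplus is at least $1/2-o(1)$ throughout the $k$ periods, and stopping gives her at most zero.

If agent 1 plays $r$ in the first period and $y_1>1$, he is bluffing. This is unprofitable by (8), because his equilibrium loss tends to $-\infty$. Any other deviation to $r$ occurs at $y_1=1$ and leaves agent 2 sober. Cancel the remaining periods of $(s,r)$ and start the assumed equilibrium at once. This costs him at least $1-w_1-o(1)>0$. ∎

Call a level $\zeta$ *sustainable with bound $L$* if there are $\lambda_1,\lambda_2\in[-L,L]$ with the following property. Every window position with $V\ge L$, $w_1=\zeta+O(\rho)$ and agent 2 sober has an equilibrium with losses $(\lambda_1,\lambda_2)+o(1)$. All these numbers may depend on $\Delta$.

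To *wait until $U$* means the following. Consider the dates along the $(r,r)$ path at which $V\ge U$, and pick the one at which stopping would be best for agent 2. Both agents play $r$ before that date.

At the chosen date $V=U+o(1)$, because her loss from stopping is $V-1+o(1)$. If play at that date gives her exactly her stopping payoff, she has no profitable earlier deviation.

**Lemma 9.** *The level $1-\varepsilon$ is sustainable with bound 2.*

*Proof.* Wait until $1.1v$, and then use a jump period with $\sigma=1-2\varepsilon$. Condition (6) holds with continuation $H$, since $-\varepsilon+(1-2\varepsilon)G-1.1v\varepsilon>0$. By (5), the losses are $(1+3.3v\varepsilon,\ 1.1v-1)+o(1)$. By (7), an earlier deviation gives agent 1 a loss of at least $1-2\varepsilon+(1-\varepsilon)g-o(1)$, which is larger. ∎

**Lemma 10.** *Let $\zeta\le1-\varepsilon$ be sustainable with bound $L$, where $2\le L=o(U)$. Take a window position with $V\ge U$ and agent 2 sober. Let $w$ be the value of $w_1$ after waiting until $U$, and put $\sigma=w/\zeta$. If $\sigma<1$ and $\sigma U\to\infty$, there is an equilibrium with*
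$$\ell_1=U+1-\sigma\big[(2-\zeta)U+K\big]+o(1),\qquad \ell_2=U-1+o(1),$$
*where $K=1-\lambda_1-(1-\zeta)(1+\lambda_2)=O(L)$.*

*Proof.* Wait until $U$. Then agent 1 plays $r$, and agent 2 plays $r$ with probability $\sigma$.

After $(r,r)$ we have $w_1=\zeta+O(\Delta)$, and Lemma 8 applies with $k=V-\lambda_2-1/2$ and with $k=V-\lambda_2-3/2$. These give agent 2 the surpluses $1/2+o(1)$ and $3/2+o(1)$. Her stopping payoff is $1+o(1)$, so a lottery between them makes her exactly indifferent. The expected value of $k$ is $U-\lambda_2-1+o(1)$, which gives the stated losses.

At the mixing date, Lemma 7 holds agent 1's surplus from $s$ to $\sigma\zeta U+O(1)=wU+O(1)$. His equilibrium surplus exceeds $wU$ by
$$2\sigma(1-\zeta)U-O(1+\sigma L),$$
which tends to infinity.

At an earlier date, his equilibrium surplus is higher by $V-U+o(1)$. By (7), deviating gives him at most $wV+O(1)\le wU+(V-U)+O(1)$. So he complies there too. ∎

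Applying this lemma twice reaches positions with arbitrarily little private information.

**Proposition 1.** *Let $M=\Delta^{-0.23}$. At every window position with $V\ge\frac34\Delta^{-1/4}$, $w_1\le1-5\varepsilon$ and $w_2<\infty$, there is an equilibrium with $\ell_2=M$ and $\ell_1\le-\varepsilon M$.*

*Proof.* Apply Lemma 10 with $\zeta=1-\varepsilon$ and $U=\Delta^{-0.2}$ to positions with $w_1=\Delta^{0.19}+O(\rho)$. Here $\sigma U\to\infty$. The losses are constant up to $o(1)$, because $\rho U\to0$. So $\zeta'=\Delta^{0.19}$ is sustainable with bound $2\Delta^{-0.2}$.

Next take any window position with $V\ge\frac12\Delta^{-1/4}$, $w_1\le1-4\varepsilon$ and agent 2 sober. Let $U$ be a fixed multiple of $\Delta^{-0.21}$. Waiting until $U$ takes a number of periods of order $\rho/\Delta$, and each multiplies $y_2$ by $1/q$. The resulting $w$ is therefore at least a positive constant times $\rho$. There are two cases.

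- If $w\le\zeta'/4$, use Lemma 10 with $\zeta=\zeta'$. Then $\sigma U$ has order at least $\Delta^{0.375-0.19-0.21}\to\infty$, and $\sigma(2-\zeta)\le1/2$.
- If $w>\zeta'/4$, use it with $\zeta=1-\varepsilon$. Then $\sigma U$ has order at least $\Delta^{-0.02}\to\infty$, and $\sigma(2-\zeta)\le1-2\varepsilon+o(1)$.

In both cases $\varepsilon U\le\ell_1\le2U$ and $0\le\ell_2\le U$. Put $L=2\Delta^{-0.21}$. A lottery between $U=L/2$ and $U=L/\varepsilon$ gives $\ell_1=L$ exactly, with $0\le\ell_2\le L/\varepsilon$.

Finally, apply Lemma 8 to these equilibria, with $k=M/2$ and with $k=2M$. This is allowed because $L=o(M)$ and $M=o(V)$. Both choices give $\ell_1\le-\varepsilon M$. The first gives $\ell_2<M$ and the second gives $\ell_2>M$, so a lottery between them finishes the proof. ∎

### 3.4 Existence of efficient equilibria

*Proof of Theorem 1.* At the initial position, an agent's payoff is $(1-p)E_0c\,\Delta S_i$. By Lemma 2(c), the planner's average surplus is at most $V(\omega)+O(1)$. It is therefore enough to find an equilibrium in which both losses are at most $O(\Delta^{-1/4})$.

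If $\omega\le\bar x$, any equilibrium will do, since $S_i\ge0$. For larger priors, put
$$X=x^e\big(1+\mu(1-6\varepsilon)\big)^2.$$
Note that $xy_i^2$ is constant while both agents play $r$ with probability one.

**Case 1: $\bar x<\omega\le X$.** Consider positions with $x>q^3\bar x$, $xy_2^2\le X$ and $y_1<\infty$. On the *path against agent 2*, both play $r$ until the first date $n(x)\ge0$ at which the odds are at most $\bar x$. At that date $w_1\le1-6\varepsilon+o(1)$, and they continue with Proposition 1. Agent 2's surplus is
$$Y(x)=V(x)-\delta^{n(x)}M,$$
and agent 1's is at least $V(x)+\varepsilon\delta^{n(x)}M$. Since $n(x)=O(1/\Delta)$, we have $\delta^{n(x)}M\to\infty$. Define the path against agent 1 symmetrically.

Suppose that an agent, say agent 2, deviates to $s$ at odds $x\in(\bar x,X]$. There follows a *make-up period* at odds $qx$, in which $(s,r)$ is played. The path against her then starts at odds $q^2x$ with $y_2=1/q$, which is an admissible position. Her surplus in the make-up period is
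$$Z=-\kappa(qx)+\delta Y(q^2x)>0 .$$

We have $Y(x)=\eta(x)+\delta Y(q^2x)$ and $\eta(x)+\kappa(qx)=b(x)+\nu(x)$. So the deviation yields
$$b(x)-w_2+\delta Z\ \le\ b(x)+\nu(x)+Z\ =\ Y(x). \tag{9}$$
On either path both agents get at least $Y(x)$, so neither deviates.

It remains to check the make-up period. If agent 2 plays $s$, repeat the period. This gives her at most $\delta Z<Z$.

Agent 1's surplus in the make-up period exceeds $V(qx)$ by an amount that tends to infinity. If he deviates with $y_1=1$, start the path against him, which holds him below $V(qx)$. If he deviates with $y_1>1$, he is bluffing. Punish his eventual stop by a make-up period if it occurs above $\bar x$, and as in (8) otherwise. Together with (9), this holds him to $V(qx)+O(1)$.

Thus the path against agent 2 is an equilibrium from the initial position, and both losses are at most $M$.

**Case 2: $\omega>X$.** Consider the positions with
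$$V(x)\ge1.1v,\qquad z_i\le\omega,\qquad xy_i^2\ge qX\qquad(i=1,2).$$
They include the initial position. From any of them, both agents play $r$ until the last date $T$ with $V\ge1.1v$. At that date each $w_i$ is bounded and at least $1-6\varepsilon-o(1)$.

At $T$, choose a one-period equilibrium by the fixed-point argument of Lemma 1, with restricted continuations. Use zero after $(s,s)$ and any point of $\mathcal E$ after $(r,r)$. After agent $i$ alone plays $s$, use a point of $\mathcal E$ with $S_i\ge-1$. These restricted sets are convex and have closed graph. They are nonempty by Lemma 4 and by Lemma 7 with $h=0$.

As $b\ge1$, playing $s$ guarantees $S_i\ge-w_i$. Combining this with Lemma 2(c) gives, at date $T$,
$$\ell_i\le w_i+1.1v+o(1),\qquad\text{and}\qquad \ell_i\ge-1.1v-o(1)\ \text{ if }w_i\ge w_j. \tag{10}$$

Now let agent $i$ consider playing $s$ at odds $x$, with $T\ge1$ periods remaining. Write $w$ for the terminal value of $w_i$ on the path. Compliance gives a loss of at most $\delta^T(w+1.1v)+o(1)$, and $\delta^T$ is bounded away from zero.

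*If $x\le\bar x$,* use (7). The loss from deviating is at least $w+g-6\varepsilon(1+g)-o(1)$, which is larger.

*If $\bar x<x\le X$,* use the make-up period of Case 1. By (9), the loss from deviating tends to infinity.

*If $x>X$,* restart the present construction, whose conditions still hold. After the deviation $y_i\le y_j$, so $w_i\ge w_j$ at the new terminal date. By (10), the loss from deviating is at least
$$D-1.1v\,\delta^T-o(1),\qquad\text{where } D=V(x)-\delta V(qx)-b+w_i .$$

To compute $D$, use $1-\delta q^2=\Delta/x^e$ to write
$$c\Delta V(x)=\max_{n\ge0}\big[x(1-\delta^nq^{2n})-(1-\delta^n)\big].$$
The maximizers at $x$ and at $qx$ are $T+o(1/\Delta)$. Also $q^{2T}x=x^e+o(1)$ and $1-x^e=2c+o(1)$. Therefore
$$c\Delta V(x)=x-1+2c\delta^T+o(1),\qquad c\,[V(x)-V(qx)]=\mu x-c\delta^T+o(1),$$
and hence $D=(z_i-1)/c+\delta^T+o(1)$.

Put $y=q^{-T}$. Since $x>X$, we have $y\ge1+\mu(1-6\varepsilon)-o(1)$. Moreover $z_i=y(x^e+cw)+o(1)$. It follows that
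$$\frac{z_i-1}{c}=\frac{y-1}{\mu}-2+yw+o(1)\ \ge\ w-1+\frac\mu2\ >\ 0 .$$
So $D\ge\delta^T(w+\mu/2)-o(1)$. Since $\mu/2\ge5v>2.2v$, the deviation is unprofitable.

The construction is therefore an equilibrium, and both losses are at most $O(1)$. ∎

In both cases the agents explore together without interruption until the pooled odds are within $O(\Delta^{3/8})$ of the planner's cutoff. All randomization on the path occurs after that point. Keeping successes private until then costs nothing, because the planner would have both agents play $r$ in any case.

### 3.5 Comparison to public payoffs and cascade equilibria

Fix a prior strictly between the limits of $p^e$ and $p^a$. With public payoffs, no equilibrium involves any exploration (Heidhues, Rady and Strack, 2015). With private payoffs, Theorem 1 gives the entire first-best payoff in the limit.

Cascades cannot achieve this. In a cascade equilibrium there are fixed dates $\tau_i\ge1$ such that, in the absence of successes, agent $i$ plays $r$ in exactly the first $\tau_i$ periods.

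**Proposition 2.** *If $\omega(1+\mu)$ is bounded above by a constant less than one, then for small $\Delta$ no equilibrium in the sense of Definition 1 is a cascade equilibrium.*

*Proof.* Along a cascade $x\le z_i\le\omega$, so $\kappa-w_i=(1-z_i-\mu x)/c$ is bounded below by a positive constant.

If $\tau_1>\tau_2$, agent 1's surplus at his last draw is $-\kappa$, while $s$ guarantees $-w_1$. So the two dates must be equal. Let $(x,w,w)$ be the position at the last draw. Each agent's surplus there is $\eta-\delta w'$, where $w'=q(w+\nu)$.

If $qx\le x_0$, Lemma 2(a) shows that skipping the last draw yields at least $b-w-\delta(w+\nu)$. The gain is at least $\kappa-w-O(\Delta)>0$.

Suppose instead that $qx>x_0$, and put $d=\Delta+|x-x^e|$. In the next period agent 1's surplus is $-w'$. He could bluff, and then stop once the odds are at most $x_0$. The first period of the bluff yields $-1+O(d)$, and the discounted stop yields $1+O(d)$ by Lemma 2(a). So equilibrium requires
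$$V(q^3x)-O(d)\le-w'.$$
The quadratic growth of $V$ forces $d=O(\Delta)$, and then $w'=O(\Delta)$. His surplus at the last draw is thus $O(\Delta)$. But skipping that draw yields at least $1-o(1)$ by Lemma 2(b), a contradiction. ∎

## 4 Discussion

**Scope of the result**: Theorem 1 concerns the best equilibrium, and efficiency is reached only in the limit. The public lottery carries no information about anyone's payoffs. It makes the sets of continuation payoffs convex, which I use for fixed points and for exact indifference. I have not shown that it can be dispensed with.

**More agents and heterogeneous priors**: The proof relies on there being two agents. When one of them plays safe, the other has no past outcomes left to learn, and this drives Lemma 2. With three agents, two could go on withholding information from a third, so different bounds are needed. With heterogeneous priors, the agents also disagree about when joint exploration should end. Both extensions remain open here.
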